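# Sharp stalling bounds for two modifications of the AZPRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient methods A1 and A2 of Salleh, Almarashi and Alhawarat use a restart that depends on the units of the objective function. We ask how large the gradient can remain along a run of these methods. For a function with a Lipschitz gradient and a bounded level set, we prove that every run with Wolfe–Powell steps satisfies $\liminf\|g_k\|\le c\,\Delta$. Here $\Delta$ is at most the diameter of the set of cluster points, and $c$ is an explicit constant depending only on the method and the line search. For A2, $c=1/\sqrt8$ under the weak conditions, and $c=3/11$ under the strong conditions with $\sigma=0.1$. If $\delta<1/3$, and also $\sigma\le3/5$ for A1, the constants are best possible, even for convex functions of two variables. Thus the methods are not globally convergent, contrary to the published claim. The bound nevertheless gives convergence for strictly convex functions, and its proof gives a convergent replacement for the restart. Finally, multiplying a smooth strongly convex function by a small $\varepsilon$ raises the cost of both methods to $\Theta(\varepsilon^{-2})$ iterations per digit, provided that the line search stays inexact and the first search line satisfies an angle condition.

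**MSC:** 49M37; 65K05; 90C30

**Keywords:** Conjugate gradient method; AZPRP method; Restart; Wolfe–Powell line search; Global convergence

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. A conjugate gradient (CG) method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.1}$$

where $g_k=g(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For fixed $0<\delta<\sigma<1$, the step size $\alpha_k>0$ is required to satisfy [1]

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.2}$$

$$-\sigma|g_k^Td_k|\le g_{k+1}^Td_k\le\sigma_+|g_k^Td_k|.\tag{1.3}$$

The weak Wolfe–Powell (WWP) line search has $\sigma_+=\infty$, and the strong one (SWP) has $\sigma_+=\sigma$.

Powell [2] showed that the Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) methods can cycle on nonconvex functions. Gilbert and Nocedal [3] proved convergence of their nonnegative versions on bounded level sets, under the sufficient descent condition. That condition is not enough by itself: Dai and Yuan [4] showed that the conjugate descent method can fail with SWP steps, through exponential growth of $\|d_k\|$. Recently, Diao [5] gave nonconvex counterexamples for HS, with unbounded iterates, for every pair of line search parameters.

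Dai and Liao [6] introduced

$$\beta_k^{DL+}=\max\Big\{\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},0\Big\}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}$$

and extended the analysis of [3] to every fixed $t\ge0$. Many adaptive choices followed, including $t=\|y_{k-1}\|/\|s_{k-1}\|$ in [7]; see the survey [8].

The AZPRP method of Alhawarat et al. [9] uses the reciprocal of this quotient:

$$\mu_k=\frac{\|s_{k-1}\|}{\|y_{k-1}\|},\qquad \nu_k=\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|,\qquad \beta_k^{AZPRP}=\frac{\max\{\nu_k,0\}}{\|g_{k-1}\|^2}.$$

Salleh, Almarashi and Alhawarat [10] proposed two modifications, which we write in the form used in their proofs. Fix $m>1$. If $\nu_k>0$, then

$$\beta_k^{A1}=\frac{\nu_k}{m|g_k^Td_{k-1}|+\|g_{k-1}\|^2},\qquad \beta_k^{A2}=\frac{\nu_k}{m|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}}.\tag{1.4}$$

If $\nu_k\le0$, both methods restart with

$$\beta_k^{D\text-H}=-\mu_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{1.5}$$

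Global convergence is asserted in [10, Theorems 3.4, 3.7 and 3.9]. The later AZHS method [11] keeps the restart test but divides (1.5) by a step size. It is not treated here.

## 2 Motivation and the stalling constants

The PRP, HS and conjugate descent methods have the same possible iterates on $f$ and on every positive multiple of $f$. Hence, if such a method stalls at one positive gradient norm, it stalls at every other along the same iterates. This argument does not apply to A1 and A2, because $\mu_k$ changes with the units of $f$. We therefore ask:

*How large can the gradient remain along a run of A1 or A2 that stays in a region of given size?*

Let $\Gamma$ be the set of cluster points of a bounded run, and define

$$\Delta=\max\{\|x-x'\|:\ x,x'\in\Gamma,\ \ g(x)^T(x-x')=g(x')^T(x-x')=0\}.$$

With $\sigma_1=\min\{\sigma_+,1\}$ and $\sigma_2=\min\{\sigma_+,1/3\}$, put

$$c_1=\max\Big\{\frac{\sqrt{\sigma_1}}{1+\sigma_1},\ \frac{\sqrt\sigma}{4(1-\sigma)}\Big\},\qquad c_2=\frac{\sqrt{\sigma_2(1-\sigma_2)}}{1+\sigma_2}.$$

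When $\sigma\le3/5$, the maximum is the first entry. Differentiation gives

$$\frac{r}{(1+r)^2}\le c_1^2,\qquad \frac{r(1-r)}{(1+r)^2}\le c_2^2\qquad(0\le r\le\sigma_+).\tag{2.1}$$

Section 3 proves that method A$j$ satisfies $\liminf\|g_k\|\le c_j\Delta$ when the level set is bounded and the gradient is Lipschitz. Neither $m$, the dimension nor the Lipschitz constant enters this bound. Section 4 proves that $c_j$ cannot be reduced if $\delta<1/3$ and, for A1, $\sigma\le3/5$. The experiments in [10] use SWP with $\delta=0.01$ and $\sigma=0.1$, for which the exact constants are

$$c_1=\sqrt{10}/11,\qquad c_2=3/11.$$

We know of no earlier CG method for which a positive, finite stalling constant has been determined.

The conflict with [10] has a simple source. The proof of its Theorem 3.9 bounds $\mu_k$ above by $1/L$, whereas an $L$-Lipschitz gradient gives $\mu_k\ge1/L$. The proofs of its Theorems 3.4 and 3.7 require $\beta_k>0$, which (1.5) need not satisfy.

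## 3 The global convergence properties

**Assumption 1** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is $L$-Lipschitz on a neighborhood of $\Omega$.

A *run* is an infinite sequence satisfying (1.1)–(1.5) with $g_k\ne0$ for all $k$. We write

$$p_k=-g_k^Td_k,\qquad r_k=\frac{g_{k+1}^Td_k}{p_k},\qquad \ell_k=\|s_k\|,\qquad e_k=\frac{d_k}{\|d_k\|}.$$

Step $k$ is *regular* if $\beta_{k+1}$ is given by (1.4), and is a *restart step* otherwise. We use the following classical result.

**Lemma 3.1** (Zoutendijk [12]) *Under Assumption 1, descent directions with steps satisfying (1.2) and (1.3) give $\sum_k(g_k^Te_k)^2<\infty$.*

As in Dai's generalization of Property\* (see [13]), we measure $\beta_{k+1}$ against a telescoping quotient. Set

$$\psi_k=\begin{cases}\min\{p_k,\|g_k\|^2\}&\text{for A1},\\ p_k&\text{for A2},\end{cases}\qquad \rho_k=|\beta_{k+1}|\frac{\psi_k}{\psi_{k+1}}.$$

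The descent inequality in the next lemma is due to [10].

**Lemma 3.2** *Every run satisfies $p_k\ge(1-1/m)\|g_k\|^2$. At a regular step,*

$$p_{k+1}\le2\|g_{k+1}\|^2,\qquad \rho_k\le\frac{\nu_{k+1}}{\|g_{k+1}\|^2}\le1.\tag{3.1}$$

*At a restart step, $\chi_k=\mu_{k+1}s_k^Ty_k$ lies in $[0,\ell_k^2]$, and*

$$\beta_{k+1}p_k=-\frac{\chi_kr_k}{(1+r_k)^2},\qquad p_{k+1}=\|g_{k+1}\|^2+\frac{\chi_kr_k^2}{(1+r_k)^2},\tag{3.2}$$

$$\beta_{k+1}d_k=-\frac{\mu_{k+1}r_k}{1+r_k}\,s_k.\tag{3.3}$$

*Proof* Suppose inductively that $p_k>0$. Then $d_k^Ty_k=(1+r_k)p_k>0$, so $\beta_{k+1}$ is defined. With $\zeta=g_{k+1}^Td_k$, we have $p_{k+1}=\|g_{k+1}\|^2-\beta_{k+1}\zeta$.

At a restart step, substitution in (1.5) gives (3.2) and (3.3). The Cauchy–Schwarz inequality gives $\chi_k\le\ell_k^2$.

At a regular step, $\beta_{k+1}|\zeta|\le\|g_{k+1}\|^2/m$, which proves both bounds on $p_{k+1}$. Let $Q$ be the denominator of $\beta_{k+1}$. It equals $m|\zeta|+\|g_k\|^2$ for A1 and $m|\zeta|+\zeta+p_k$ for A2. In both cases $Q-\max\{\zeta,0\}\ge\psi_k$. Therefore

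$$\psi_{k+1}\ge\|g_{k+1}\|^2-\beta_{k+1}\max\{\zeta,0\}\ge\|g_{k+1}\|^2\,\psi_k/Q.$$

Since $\beta_{k+1}=\nu_{k+1}/Q$, (3.1) follows. □

Call a set $I=\{i,\dots,j\}$ a *sweep* if $\beta_{k+1}>0$ for $i\le k<j$. Call it *closed* if also $\beta_{j+1}<0$. Put

$$\ell(I)=\sum_{k\in I}\ell_k,\qquad \rho(I)=\prod_{k\in I}\rho_k.$$

In a closed sweep, step $j$ is a restart step with $r_j>0$. Every other step is regular or is a restart step with $-\sigma\le r_k<0$.

The next lemma uses an idea of Gilbert and Nocedal [3]: nearly parallel steps in a bounded set have bounded total length. We apply it between successive reversals of direction.

**Lemma 3.3** *Let Assumption 1 hold, and suppose that $\liminf\|g_k\|>0$. For every $X\in(0,1)$ and $\Delta'>\Delta$, there are closed sweeps, starting arbitrarily late, with*

$$\ell(I)\le\Delta'\qquad\text{and}\qquad\rho(I)>X.$$

*Proof* The lengths $\ell_k$ are bounded, and $\|g_k\|$ lies between two positive constants. By Lemma 3.2, so do $p_k$ and $\psi_k$. Lemma 3.1 gives $g_k^Te_k\to0$, and hence $\|d_k\|\to\infty$. Since $\beta_{k+1}d_k=d_{k+1}+g_{k+1}$, we have $\beta_{k+1}\ne0$ for large $k$, and

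$$\frac{|\beta_{k+1}|\,\|d_k\|}{\|d_{k+1}\|}\to1,\qquad e_{k+1}-\operatorname{sgn}(\beta_{k+1})e_k\to0.\tag{3.4}$$

Fix $N$ and consider sweeps $I=\{i,\dots,j\}$ with $|I|\le N$ and $i\to\infty$. By (3.4),

$$x_{j+1}-x_i=\ell(I)e_i+o(1),\qquad e_{j+1}=\pm e_i+o(1).$$

Thus the inner products of $x_{j+1}-x_i$ with $g_i$ and with $g_{j+1}$ tend to zero. By compactness and the definition of $\Delta$, all sufficiently late sweeps with $|I|\le N$ satisfy $\ell(I)\le\Delta'$.

Next we bound $\rho_k$. At restart steps, (3.2) gives $\rho_k=O(\ell_k^2)$. At regular steps, $\rho_k\le1$. If a regular step has $L\ell_k\le\frac12\inf_i\|g_i\|$, then $g_{k+1}^Tg_k\ge\|g_{k+1}\|^2/2$, so $\mu_{k+1}\ge1/L$ and (3.1) give $\rho_k\le1-1/(2L)$. Consequently there are $\vartheta\in(0,1)$ and $K>0$ with

$$\rho_k\le\vartheta\exp(K\ell_k)\qquad\text{for all }k.$$

Late sweeps with $|I|\le N$ therefore satisfy $\rho(I)\le C\vartheta^{|I|}$, where $C=\exp(K\Delta')$ does not depend on $N$. Choose $\omega\in[\vartheta,1)$ such that

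$$\min\{X,C\vartheta^q\}\le\omega^q\qquad\text{for all integers }q\ge1.$$

Suppose that the lemma fails. Then, for each $N$, all sufficiently late closed sweeps with $|I|\le N$ satisfy $\rho(I)\le\omega^{|I|}$. Cut a late block of $N$ indices after every index $i$ with $\beta_{i+1}<0$. This produces closed sweeps and at most one further sweep. By (3.4),

$$\frac{\|d_{k+N}\|}{\|d_k\|}=(1+o(1))\frac{\psi_{k+N}}{\psi_k}\prod_{i=k}^{k+N-1}\rho_i\le(1+o(1))\frac{\sup_i\psi_i}{\inf_i\psi_i}\,C\omega^N.$$

For a large fixed $N$, this gives $\|d_{k+N}\|\le\|d_k\|$ for all large $k$. That contradicts $\|d_k\|\to\infty$. □

### 3.1 The stalling bound for $\beta_k^{A1}$

**Theorem 3.1** *Under Assumption 1, every run of A1 with WWP or SWP steps satisfies $\liminf\|g_k\|\le c_1\Delta$.*

*Proof* Otherwise choose $\gamma$ with $c_1\Delta<\gamma<\liminf\|g_k\|$, and choose $X\in(c_1\Delta/\gamma,1)$. Put $z_k=c_1\ell_k/\gamma$. Lemma 3.3 gives a closed sweep $I=\{i,\dots,j\}$ with

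$$\sum_{k\in I}z_k\le X,\qquad \rho(I)>X,\qquad \|g_{k+1}\|\ge\gamma\quad(k\in I).\tag{3.5}$$

At a restart step in $I$, (3.2) gives $\psi_{k+1}=\|g_{k+1}\|^2$ and

$$\rho_k\le\frac{z_k^2\,|r_k|}{c_1^2(1+r_k)^2}.$$

Thus $\rho_j\le z_j^2$ by (2.1). The other restart steps have $\rho_k\le16z_k^2$, because $\sigma/(1-\sigma)^2\le16c_1^2$. Regular steps have $\rho_k\le1$.

If $I$ contains $q\ge1$ restart steps, the arithmetic–geometric mean inequality and $4^{q-1}\le q^q$ yield

$$\rho(I)\le16^{q-1}(X/q)^{2q}\le X^{2q}\le X.$$

This contradicts (3.5). □

### 3.2 The stalling bound for $\beta_k^{A2}$

**Theorem 3.2** *Under Assumption 1, every run of A2 with WWP or SWP steps satisfies $\liminf\|g_k\|\le c_2\Delta$.*

*Proof* Otherwise we obtain (3.5) as before, now with $z_k=c_2\ell_k/\gamma<1$. Consider a restart step in $I$, and write $z=z_k$ and $r=r_k$. By (3.2) and $\chi_k\le\ell_k^2$,

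$$\rho_k=\frac{\chi_k|r|}{(1+r)^2\|g_{k+1}\|^2+\chi_kr^2}\le\frac{z^2|r|}{c_2^2(1+r)^2+z^2r^2}.\tag{3.6}$$

*Case 1: $r>0$.* Applying (2.1) to $zr$ gives $zr(1-zr)\le c_2^2(1+r)^2$. Hence $\rho_k\le z$.

*Case 2: $r=-t$ with $0<t\le\sigma$.* We claim that

$$zt(1-t-zt)\le2c_2^2(1-t)^2.\tag{3.7}$$

The left side is at most $(1-t)^2/4$, which proves (3.7) when $\sigma_2=1/3$. Otherwise $t\le\sigma=\sigma_+<1/3$. Then $zt\le t\le(1-t)/2$, and

$$zt(1-t-zt)\le t(1-2t)\le\frac{2t(1-t)^3}{(1+t)^2}\le2c_2^2(1-t)^2.$$

The middle inequality follows from $2(1-t)^3-(1-2t)(1+t)^2=(1-3t)^2$, and the last from (2.1).

Multiplying (3.7) by $z$ and using $2z\le1+z$, we obtain

$$z^2t\le(1+z)\big(c_2^2(1-t)^2+z^2t^2\big).$$

By (3.6), $\rho_k\le1+z\le\exp(z)$.

Case 1 applies to $k=j$, and every other step of $I$ has $\rho_k\le\exp(z_k)$. Since $z\exp(-z)$ increases on $[0,1]$,

$$\rho(I)\le z_j\exp(X-z_j)\le X.$$

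This contradicts (3.5). □

### 3.3 Convex functions and a convergent restart

**Corollary 3.1** *Let Assumption 1 hold, and let $f$ be strictly convex, or convex and real analytic. Then every run of A1 or A2 satisfies $f(x_k)\to\min f$ and $g_k\to0$.*

*Proof* If $\Delta>0$, the derivative of $f$ along some segment in $\Omega$ vanishes at both endpoints. By convexity, $f$ is constant on that segment. Strict convexity excludes this. An analytic $f$ would be constant on the whole line, although $\Omega$ is bounded.

Thus $\Delta=0$, and $\liminf\|g_k\|=0$. Some cluster point is therefore a minimizer. Since $f(x_k)$ decreases, every cluster point is a minimizer. □

For general functions, it is enough to damp $\mu_k$ in the restart, however slightly.

**Theorem 3.3** *Let Assumption 1 hold. In (1.5) only, replace $\mu_k$ by $\varphi(\mu_k)$, where $0\le\varphi(\mu)\le\mu$ and $\varphi(\mu)/\mu\to0$ as $\mu\to\infty$. Then both methods satisfy $\liminf\|g_k\|=0$ with WWP or SWP steps.*

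*Proof* Lemmas 3.2 and 3.3 remain valid, with $\varphi(\mu_{k+1})$ in place of $\mu_{k+1}$ in $\chi_k$ and in (3.3). Suppose that $\liminf\|g_k\|>0$, so that $\|d_k\|\to\infty$. At restart steps, (3.2) and (3.3) give

$$|\beta_{k+1}|\le C\min\Big\{\frac{\varphi(\mu_{k+1})}{\mu_{k+1}},\ \frac{\mu_{k+1}}{\|d_k\|}\Big\}$$

for a constant $C$. Use the first entry when $\mu_{k+1}\ge\|d_k\|^{1/2}$ and the second otherwise. It follows that $\rho_k\le1/2$ at all late restart steps. Every late closed sweep then has $\rho(I)\le1/2$, contradicting Lemma 3.3. □

For example, one may take $\varphi(\mu)=\min\{\mu,1\}$ or $\varphi(\mu)=\mu/\log(3+\mu)$.

## 4 Counterexamples and discussions

### 4.1 Sharpness on convex functions

**Theorem 4.1** *Fix $m>1$, $D>0$, and a WWP or SWP line search with $\delta<1/3$. Suppose that one of the following holds:*

1. *the method is A1 or A2, and $0<\gamma<c_2D$;*
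2. *the method is A1, $\sigma\le3/5$, and $0<\gamma<c_1D$.*

*Then there are a convex function $f:\mathbb R^2\to\mathbb R$, with bounded level sets and a globally Lipschitz gradient, and a run with exactly two cluster points such that*

$$\Delta=D,\qquad \|g_k\|\to\gamma.$$

*In case 1, $f$ can be chosen $C^\infty$ and every step is a restart step.*

We first construct the iterates with $k\ge1$ on the function

$$f_0(u,v)=F(u)+\gamma v.$$

Here $F\ge0$ is even and convex, has a bounded Lipschitz derivative, and vanishes exactly on $[-D/2,D/2]$. Write $x_k=(u_k,v_k)$ and $w_k=|F'(u_k)|$. Call $(x_k,d_k)$ *inward* if

$$|u_k|>D/2,\qquad d_k=(-a_k\operatorname{sgn}u_k,\,-b_k),\qquad a_k>0.$$

In that case $p_k=w_ka_k+\gamma b_k$.

**Lemma 4.1** *Fix $0<\tau\le\sigma_1$ and $P,b_*>0$ with $\gamma b_*>\delta P$. Let $(x_k,d_k)$ be inward, with $b_k\ge b_*$, $p_k\le P$, and $a_k$ larger than a constant depending only on $F$ and the fixed parameters. If*

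$$0<B\le\frac{\tau D^2}{(1+\tau)^2P},$$

*then there is a restart step satisfying (1.2) and (1.3) with $0<r_k\le\tau$ and $\beta_{k+1}=-B$. The new pair is inward, $u_ku_{k+1}<0$, and*

$$\alpha_k\le 2D/a_k,\qquad w_{k+1}\le 2P/a_k,\qquad a_{k+1}\ge Ba_k,\qquad b_{k+1}=\gamma-Bb_k.$$

*Proof* By symmetry, assume that $u_k>0$. Note that $w_k\le P/a_k$. At a trial point with first coordinate $u<-D/2$, put $w=|F'(u)|$. The ratio $r=r_k$ at this point satisfies

$$rp_k=wa_k-\gamma b_k.$$

Thus $0\le r\le\tau$ corresponds to values $0<w\le2P/a_k$. For large $a_k$, the ratio $r$ therefore runs from $0$ to $\tau$ over a compact interval of step sizes $\alpha$. Uniformly on this interval, $u_k\to D/2$ and $u\to-D/2$ as $a_k\to\infty$. In particular, $D/a_k\le\alpha\le2D/a_k$.

Convexity gives $F(u)\le w(|u|-D/2)=o(\alpha)$. The decrease in $f_0$ is consequently at least

$$\alpha(\gamma b_*-o(1))\ge\delta\alpha p_k.$$

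All these steps thus satisfy (1.2) and (1.3).

Both gradients tend to $(0,\gamma)$, and $\mu_{k+1}\ge Da_k/(3P)\to\infty$. Hence all these steps are restart steps. Since $y_k$ is horizontal, $\chi_k=\ell_k|u-u_k|\ge D^2$. By (3.2), $\beta_{k+1}$ varies continuously from $0$ at $r=0$ to a value at most $-B$ at $r=\tau$.

Choose a step with $\beta_{k+1}=-B$. Then $d_{k+1}=(w+Ba_k,\ Bb_k-\gamma)$, which gives the remaining claims. □

*Proof of Theorem 4.1* In each case we choose $P>\gamma^2$ and $b_*\in(0,\gamma)$. We start from an inward pair with $a_1$ large, $b_1=b_*$ and $w_1=(P-\gamma b_*)/a_1$. Then

$$p_1=P>\|g_1\|^2.\tag{4.1}$$

*Case 1.* Take $F\in C^\infty$ and $\tau=\sigma_2$. Since $\gamma<c_2D$, $\tau\le1/3$ and $\delta<1/3$, we can choose $P$ with

$$\frac{\gamma^2}{1-\tau}<P<\min\Big\{\frac{\tau D^2}{(1+\tau)^2},\ \frac{\gamma^2}{2\delta}\Big\}.$$

Choose $B>1$ so close to $1$ that, with $b_*=\gamma/(1+B)$,

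$$BP\le\frac{\tau D^2}{(1+\tau)^2},\qquad \gamma^2+B\tau P<P,\qquad \gamma b_*>\delta P.$$

Suppose that $b_k=b_*$, $p_k\le P$ and $a_k\ge a_1$. Lemma 4.1 gives $b_{k+1}=b_*$, $a_{k+1}\ge Ba_k$ and, for $a_1$ large enough,

$$p_{k+1}=\gamma^2+w_{k+1}^2+Br_kp_k\le P.$$

The step can therefore be repeated indefinitely.

*Case 2.* Take $\tau=\sigma_1$, so that $c_1^2=\tau/(1+\tau)^2$. Put $P=(1+\eta)\gamma^2$ and $b_*=(1-\eta)\gamma$, with $\eta>0$ so small that

$$\gamma b_*>\delta P,\qquad \frac{1+\eta}{1-\eta}\,P\le c_1^2D^2.$$

Choose $\Lambda>2$ with $B_0=(1+\eta)(1-2/\Lambda)>1$. Let $F(u)=\frac\Lambda2(|u|-D/2)^2$ for $D/2\le|u|\le D$, and continue $F$ along its tangents for $|u|>D$.

Suppose that $(x_k,d_k)$ is inward, with $b_*\le b_k\le\gamma$, $p_k\le P$ and $a_k\ge a_1$. Apply Lemma 4.1 with $B=(1+\eta)\gamma/b_k$. This gives

$$b_{k+1}=-\eta\gamma,\qquad a_{k+1}\ge(1+\eta)a_k.$$

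By (3.2), $p_{k+1}=w_{k+1}a_{k+1}-\eta\gamma^2$ is positive. The exact minimizer along $d_{k+1}$ therefore lies on the same quadratic piece of $F$, at

$$w_{k+2}=\eta\gamma^2/a_{k+1}\in(0,w_{k+1}).$$

Take this step. It has $r_{k+1}=0$ and decreases $f_0$ by $\alpha_{k+1}p_{k+1}/2$, so (1.2) and (1.3) hold. Also, $\alpha_{k+1}\le D/a_{k+1}$.

As $a_k\to\infty$, both $g_{k+1}$ and $g_{k+2}$ tend to $(0,\gamma)$, and

$$\mu_{k+2}=\frac{\|d_{k+1}\|}{\Lambda a_{k+1}}\to\frac1\Lambda.$$

For $a_1$ large, this step is therefore regular, with $\beta_{k+2}^{A1}\in[1-2/\Lambda,1]$. The new pair is inward, and

$$a_{k+2}\ge B_0a_k,\qquad b_{k+2}=\gamma(1-\eta\beta_{k+2})\in[b_*,\gamma],\qquad p_{k+2}=\|g_{k+2}\|^2\le P.$$

These two steps can again be repeated indefinitely.

*The limit.* In both cases $a_k$ grows geometrically, $b_k$ is bounded and $\alpha_k\le2D/a_k$. Hence $v_k$ converges to some $v_\infty$. Moreover, $w_k\to0$ and $u_k$ changes sign infinitely often. The cluster points are thus $(\pm D/2,v_\infty)$, and $g_k\to(0,\gamma)$. In particular, $\Delta=D$.

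*The starting point.* It remains to reach $(x_1,d_1)$ from $d_0=-g_0$. The iterates lie in an open ball of some radius $R$ about $x_1$. Replace $\gamma v$ by a smooth convex coercive function of $v$, with bounded first and second derivatives, that agrees with it on this ball. Now $f_0$ is coercive and has a bounded Lipschitz gradient.

Put $h=d_1+g_1$. By (4.1), $g_1^Th<0$. Let $e=h/\|h\|$ and $\zeta=-g_1^Te>0$. For large $M>0$, define

$$\ell=\Big(\frac{\|h\|\,\|g_1-Me\|\,(M+\zeta)}{\zeta}\Big)^{1/2},\qquad x_0=x_1+\ell e,\qquad \xi=Me-\nabla f_0(x_0).$$

Let $H$ be smooth and convex, with $H=0$ on $(-\infty,0]$ and $H'=1$ on $[1,\infty)$. Set

$$f(x)=f_0(x)+H\big(\xi^T(x-x_1)-R\|\xi\|\big).$$

This function is convex and coercive, has a Lipschitz gradient, and equals $f_0$ on the ball. It is $C^\infty$ in case 1.

As $M\to\infty$, we have $\ell/M\to(\|h\|/\zeta)^{1/2}$ and $\xi=Me+O(1)$. The argument of $H$ at $x_0$ is therefore $(1+o(1))M\ell$. Hence, for large $M$,

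$$g_0=Me,\qquad f(x_0)-f(x_1)=(1+o(1))M\ell.$$

The step $\alpha_0=\ell/M$ along $d_0=-g_0$ reaches $x_1$. Since $\alpha_0p_0=M\ell$ and $r_0=\zeta/M$, it satisfies (1.2) and (1.3) for large $M$. It is a restart step because $\mu_1|g_1^Tg_0|=\mu_1M\zeta\to\infty$. Finally, (3.3) gives

$$\beta_1d_0=\frac{\ell^2\zeta}{\|g_1-Me\|(M+\zeta)}\,e=h.$$

The next direction is thus the prescribed $d_1$. □

Case 1 contradicts the convergence claims of [10] for A1, for A2, and for the method that uses (1.5) at every step.

### 4.2 The cost on strongly convex functions

Theorem 4.1 uses special functions and selected steps. The next theorem shows that the restart also slows the methods on ordinary functions, for every SWP line search that stays inexact.

Let $f$ be $\lambda$-strongly convex on $\mathbb R^n$, with minimum $f_*$ and $L$-Lipschitz gradient $G$. Given $x_0$, put

$$W=\{x\in x_0+\mathbb R\,G(x_0):\ |G(x)^TG(x_0)|\le\sigma\|G(x_0)\|^2\}.$$

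We assume that

$$G(x)^TG(x')>0\qquad\text{for all }x,x'\in W.\tag{4.2}$$

If the first search line misses the minimizer, (4.2) holds for all small $\sigma$, since $W$ shrinks to a nonstationary point. For $f=(u^2+2v^2)/2$ and $x_0=(1,1/2)$, the gradients on $W$ are $(1-2r,-1-4r)/3$ with $|r|\le\sigma$. In this example (4.2) holds whenever $\sigma<1/4$.

**Theorem 4.2** *Let $f$ and $x_0$ be as above, and fix $0<\sigma_0\le\sigma$. There are constants $\varepsilon_0,C_1,C_2,C_3>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, then every run of A1 or A2 on $\varepsilon f$ from $x_0$, with SWP steps satisfying $|r_k|\ge\sigma_0$, has*

$$C_1\exp(-C_2\varepsilon^2k)\le f(x_k)-f_*\le(f(x_0)-f_*)\exp(-C_3\varepsilon^2k)\qquad(k\ge0).$$

Such steps always exist: the smallest step with $r_k=-\sigma$ is one.

*Proof* Write $g=\varepsilon G$, $\kappa=L/\lambda$, $E_k=f(x_k)-f_*$ and $t_k=-g_k^Te_k/\|g_k\|$. Since $e_k^Ty_k=(1+r_k)t_k\|g_k\|$,

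$$\varepsilon\lambda\ell_k\le(1+r_k)t_k\|g_k\|\le\|y_k\|\le\varepsilon L\ell_k.\tag{4.3}$$

We also have $2\lambda E_k\le\|G(x_k)\|^2\le2LE_k$. Conditions (1.2) and (4.3) bound the decrease from below, and strong convexity bounds it from above:

$$\frac{2\delta(1-\sigma)}{\kappa}\,t_k^2E_k\le E_k-E_{k+1}\le\kappa t_k^2E_k.\tag{4.4}$$

Assume that $\varepsilon L\le2/9$. After a restart step, $d_{k+1}=-Sg_{k+1}$ with $S=I+\mu_{k+1}s_ks_k^T/(s_k^Ty_k)$. By (4.3), the eigenvalues of $S$ lie in $[1,1+(\varepsilon\lambda)^{-2}]$. Hence

$$t_{k+1}\ge\big(1+(\varepsilon\lambda)^{-2}\big)^{-1/2}\ge\varepsilon\lambda/2.\tag{4.5}$$

*Step 1: small values of $t_k$ persist.* Put $t_*=(1-\sigma)/(4\kappa)$ and $q=2\sigma/(1+\sigma)<1$. Suppose that $\varepsilon\lambda/2\le t_k\le t_*$. By (4.3), $\|y_k\|\le\frac{1-\sigma}2\|g_k\|$, so

$$g_{k+1}^Tg_k\ge\tfrac12\|g_k\|^2,\qquad \tfrac{1+\sigma}2\|g_k\|\le\|g_{k+1}\|\le\tfrac32\|g_k\|.$$

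Since $\mu_{k+1}\ge9/2$, step $k$ is a restart step. For $h=\beta_{k+1}d_k$, (3.3) and (4.3) give

$$\|h\|\ge\frac{\sigma_0t_k\|g_k\|}{(\varepsilon L)^2}\ge\frac{\sigma_0\|g_{k+1}\|}{3\kappa L\varepsilon},\qquad -g_{k+1}^Th=|r_k|\,t_k\|g_k\|\,\|h\|\ge0.$$

In particular, $\|d_{k+1}\|\ge\|h\|$. It follows that

$$t_{k+1}\le\frac{\|g_{k+1}\|^2-g_{k+1}^Th}{\|g_{k+1}\|\,\|h\|}\le qt_k+\frac{3\kappa L}{\sigma_0}\,\varepsilon.\tag{4.6}$$

For small $\varepsilon$, (4.5) and (4.6) show that $t_{k+1}$ again lies in $[\varepsilon\lambda/2,t_*]$.

*Step 2: small values of $t_k$ are reached.* The set $W$ is compact, and $G\ne0$ on it. Fix $K\ge1$ with $\sigma^K\|G(x_0)\|<t_*\min_W\|G\|$. We claim that, for small $\varepsilon$, the first $K$ steps of every admissible run are restart steps and

$$t_K\le t_*,\qquad E_K\ge\tfrac12\min_W(f-f_*)>0.\tag{4.7}$$

It suffices to prove this along a subsequence of any sequence of runs with $\varepsilon\to0$. All iterates lie in one compact level set.

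Suppose inductively that $x_k\to\bar x_k$ on the first search line, $e_k\to\pm e_0$, and

$$0<\pi_k:=|G(\bar x_k)^Te_0|\le\sigma^k\|G(x_0)\|.$$

This holds for $k=0$. Along a subsequence, $x_{k+1}$ tends to a point $\bar x_{k+1}$ on the same line, with $\sigma_0\pi_k\le\pi_{k+1}\le\sigma\pi_k$. Thus $\bar x_{k+1}\in W$ and $\bar x_{k+1}\ne\bar x_k$.

Moreover, $G(\bar x_{k+1})^TG(\bar x_k)\ne0$. This follows from $\pi_1>0$ when $k=0$, and from (4.2) otherwise. Since $\mu_{k+1}\ge1/(\varepsilon L)\to\infty$, step $k$ is eventually a restart step. By (3.3), $\|\beta_{k+1}d_k\|\to\infty$, while $g_{k+1}\to0$. Hence $e_{k+1}\to\pm e_0$ along a further subsequence, which completes the induction.

Now $t_K\to\pi_K/\|G(\bar x_K)\|<t_*$ and $\bar x_K\in W$. This proves the claim.

*Step 3: the rates.* By Steps 1 and 2, all steps are restart steps. Thus $t_k\ge\varepsilon\lambda/2$ for every $k$, and (4.4) gives the upper bound.

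For $k\ge K$, (4.6) gives $t_k\le q^{k-K}t_*+O(\varepsilon)$. Also $\kappa t_k^2\le\kappa t_*^2\le1/16$. Hence (4.4) and (4.7) yield

$$E_k\ge E_K\exp\Big(-2\kappa\sum_{i=K}^{k-1}t_i^2\Big)\ge C_1\exp(-C_2\varepsilon^2k).$$

For $k<K$, use $E_k\ge E_K$. □

By (4.4), steepest descent with the same line search conditions needs $O(\kappa)$ iterations per digit for every $\varepsilon$. Thus A1 and A2 can be slower by an arbitrarily large factor, even on a quadratic with condition number two. Theorem 4.2 says nothing about line searches with $r_k\to0$, and neither theorem of this section disputes the numerical results reported in [10].

## 5 Conclusion

Under Assumption 1, the methods A1 and A2 satisfy $\liminf\|g_k\|\le c_j\Delta$. The constants are exact, already on convex functions in the plane, when $\delta<1/3$ and, for A1, $\sigma\le3/5$. Outside these ranges we have proved the bound but not its sharpness. Under the same assumption, the methods converge on strictly convex and on convex analytic functions, and a sublinear damping of $\mu_k$ in the restart gives $\liminf\|g_k\|=0$ without convexity. With the original restart and the hypotheses of Theorem 4.2, multiplying the objective by a small $\varepsilon$ raises the cost to $\Theta(\varepsilon^{-2})$ iterations per digit.
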